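# Federated Learning with Two-Way Packet Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many communication rounds Federated Learning (FL) needs when both the downlink and the uplink lose packets. The usual model merges the two directions, and any retransmissions, into one loss probability per client. We show that this merger can cost a polynomial factor. For smooth, strongly convex objectives with condition number $\kappa$, the optimal number of rounds among linear-span protocols is $\tilde\Theta\big((\sqrt\kappa+\max_k\tau_k(1+\sqrt{\alpha_k\kappa}))\log(1/\varepsilon)\big)$, where $\alpha_k$ is the weight of client $k$ and $\tau_k$ is its mean round-trip time. The costs of the two directions therefore add rather than multiply. Our algorithm, `MTA-PL`, attains this bound by *i)* requesting gradient differences with retransmission timeouts of many different lengths and *ii)* releasing each reply to the optimizer at random times. Many timeouts are necessary: with $K$ clients and severe losses, the best protocol with $m$ distinct timeouts is slower by a factor $\tilde\Theta(K^{1/(4m)})$.**

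***Index Terms*—Federated Learning, Packet Loss, Retransmissions, Round Complexity.**

## I. Introduction

In Federated Learning (FL), a client contributes to training only after two transmissions succeed: the model must reach the client, and the update must reach the server. On a wireless network, either can fail.

Rodio et al. [1] showed that FL can learn the optimal model despite these failures. Their analysis describes each client by one number, the probability that the whole exchange fails. Without retransmissions, the success probabilities of the two directions multiply. With automatic repeat request (ARQ), the same number is read as a residual loss probability. They also argue that aiming for high reliability may waste training time.

This leaves open *whether anything is lost by reducing a two-way channel to one loss probability*. Suppose that each direction succeeds with probability $q$. Without retransmissions, a client is heard once every $1/q^2$ rounds. With persistent retransmissions, it answers within about $2/q$ rounds, but the model stands still in the meantime. A finite timeout trades one cost against the other, so one might expect a well-tuned timeout to be optimal.

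We show that every single timeout can be polynomially suboptimal, and that the trade-off can be avoided. The server can move the model quickly and still benefit from slow replies, provided that it works on many time scales.

Our contributions are the following:

- We propose `MTA-PL` and bound its round complexity for arbitrary client weights and client-dependent loss probabilities in each direction (Theorem 1). In the symmetric setting of Section II, it improves by a factor $\tilde\Theta(K^{1/6})$ on the best guarantee that we can derive from existing methods.
- We prove a lower bound that matches up to logarithmic factors, even with unlimited message size and local computation (Theorem 2).
- For identical links, we characterize the complexity attainable with any prescribed set of timeouts (Theorem 3). Under severe losses, a single timeout costs a factor $\tilde\Theta(K^{1/4})$, and $m$ timeouts cost $\tilde\Theta(K^{1/(4m)})$.

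## II. Problem Description and Background

A server and clients $\mathcal K=\{1,\dots,K\}$, with $K\ge2$, seek the minimizer $\boldsymbol w^*\in\mathbb R^n$ of

$$F(\boldsymbol w)=\sum_{k\in\mathcal K}\alpha_kF_k(\boldsymbol w),\qquad \alpha_k>0,\quad\sum_k\alpha_k=1.\tag{1}$$

The functions $F_k$ are $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. We write $\alpha_{\min}=\min_k\alpha_k$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\alpha_{\min})$, which equals $\log K$ for equal weights.

A *round* consists of one downlink attempt, local computation, and one uplink attempt per client. For client $k$, the two attempts succeed with probabilities $q_k^D,q_k^U>0$. Suppose that the server repeats a request in every round, and that the client repeats its reply from the round in which it first hears the request. The reply arrives after $R_k=X_k^D+X_k^U-1$ rounds, where $X_k^D$ and $X_k^U$ are independent geometric variables on $\{1,2,\dots\}$. We define

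$$\tau_k:=\mathbb E[R_k]=\frac1{q_k^D}+\frac1{q_k^U}-1,\qquad \pi_k(r):=\mathbb P(R_k\le r).\tag{2}$$

A *framed protocol with timeout set* $\mathcal R$ divides time into frames. At the start of each frame, the server chooses a request and a length $r\in\mathcal R$, possibly adaptively. It repeats the request for $r$ rounds and receives only the replies to that request that arrive in time. The model of [1] corresponds to one timeout, $\mathcal R=\{r\}$, with loss probabilities $p_k=1-\pi_k(r)$. For $r=1$, this gives $p_k=1-q_k^Dq_k^U$.

The `UPGA-PL` algorithm of [1] weights each received update by $\alpha_k/(1-p_k)$ and converges at rate $O(1/T)$; a similar weighting appears in [2]. With exact gradients, linear convergence is known under uneven participation [3] and over lossy networks [4]. Optimal dependence on $\kappa$ requires accelerated variance reduction [5]–[7], whose gradient complexity is essentially tight [8]. These accelerated methods assume that a sampled client answers within the same iteration.

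To see what they give here, consider the *symmetric setting*

$$\alpha_k=1/K,\qquad q_k^D=q_k^U=q\le K^{-1/2},\qquad \kappa\ge K.\tag{3}$$

Loopless Katyusha [7] needs

$$O\Big(\big(\omega^{-1}+\sqrt\kappa+\sqrt{\kappa/(\omega b)}\big)\log(1/\varepsilon)\Big)$$

iterations when each iteration hears $b$ clients on average and refreshes a full gradient with probability $\omega$. A timeout $r\le1/q$ gives $b=\Theta(Kr^2q^2)$. If refreshes are retransmitted until everyone replies, an iteration costs $r+\tilde O(\omega/q)$ rounds on average. The best tuning, $\omega\asymp rq\asymp K^{-1/3}$, yields

$$\tilde O\Big(\frac{\sqrt\kappa}{qK^{1/3}}\log\frac1\varepsilon\Big)\tag{4}$$

rounds. We know of no better guarantee in this setting. The next section replaces $K^{1/3}$ by the optimal $K^{1/2}$.

## III. Proposed Algorithm and Its Analysis

In setting (3), collecting $b$ replies takes about $\sqrt{b/K}/q$ rounds, so doubling the timeout quadruples the sample. Multi-Timeout Aggregation with Packet Loss (`MTA-PL`) exploits this by collecting about $4^\ell$ replies once every $2^{\ell+1}$ steps, for all scales $\ell$. Every scale then takes the same share of time.

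The algorithm runs in epochs of $N$ steps. Let

$$J=\big\lceil\log_4\min\{\kappa,1/\alpha_{\min}\}\big\rceil,\qquad \eta=\frac N{2L},\qquad \lambda=\frac N{2J},$$

where $N$ is the least multiple of $2^J$ with $N\ge2\sqrt\kappa$. Since $2^J<2\sqrt\kappa$, we have $N<4\sqrt\kappa$.

*Requests.* The *level* $\nu(t)$ of step $t\in\{0,\dots,N-1\}$ is the largest $\ell\le J$ such that $2^\ell$ divides $t$. Steps of level $J$ are *roots*. Every other step has the *parent* $t^-=t-2^{\nu(t)}$. At step $t$, the server forms a point $\boldsymbol x_t$ and requests

$$\Delta_t^k=\begin{cases}\nabla F_k(\boldsymbol x_t)&\text{if $t$ is a root},\\ \nabla F_k(\boldsymbol x_t)-\nabla F_k(\boldsymbol x_{t^-})&\text{otherwise}.\end{cases}$$

Let $I_u=\{u,\dots,u+2^{\nu(u)}-1\}$. The steps $u$ with $t\in I_u$ are exactly $t$ and its ancestors. Hence

$$\nabla F(\boldsymbol x_t)=\sum_{u:\,t\in I_u}\sum_k\alpha_k\Delta_u^k.\tag{5}$$

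*Polls.* Put $\theta_{\ell,k}=2J\alpha_k4^\ell$. Client $k$ is *optional* at level $\ell$ if $\ell<J$ and $\theta_{\ell,k}\le1/4$, and *mandatory* otherwise. At level $\ell<J$, the server repeats its request for

$$r_\ell=\Big\lceil4\max_k\tau_k\sqrt{\theta_{\ell,k}}\Big\rceil$$

rounds, and longer if a mandatory reply is still missing. At a root, it repeats the request until all clients have replied.

*Masks.* A reply $\Delta_u^k$ is relevant to all steps in $I_u$. Reusing one estimate throughout $I_u$ would correlate its error with the iterates. Instead, the server draws a binary *mask* $(\zeta_{u,t}^k)_{t\in I_u}$ that selects the steps at which the reply is used.

Let $\ell=\nu(u)$. For a mandatory client, set $\rho_{\ell,k}=1$ and use the all-ones mask. For an optional client, set $\rho_{\ell,k}=2^{-\ell}\theta_{\ell,k}$, and let $Q$ be the law of $2^\ell$ independent Bernoulli$(\rho_{\ell,k})$ variables.

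- If the reply did not arrive within $r_\ell$ rounds, the mask is zero.
- Otherwise, the mask takes each nonzero value $\zeta$ with probability $Q(\zeta)/\pi_k(r_\ell)$, and is zero with the remaining probability.

Appendix A shows that this rule is well defined. The resulting gradient estimate uses only replies that have arrived:

$$\boldsymbol g_t=\sum_{u:\,t\in I_u}\sum_k\frac{\alpha_k}{\rho_{\nu(u),k}}\,\zeta_{u,t}^k\,\Delta_u^k.\tag{6}$$

**Algorithm 1:** One epoch of `MTA-PL`

**Input:** Model $\boldsymbol w$. Set $\boldsymbol y_{-1}=\boldsymbol z_{-1}=\boldsymbol w$ and $M_{-1}=N$.

**For** $t=0,\dots,N-1$:

1. Set $\lambda_t=0$ if $t$ is a root, and $\lambda_t=\lambda$ otherwise.
2. Set $W_t=M_{t-1}+\lambda_t+1$ and $M_t=W_t-\lambda\nu(t)$.
3. Set $\boldsymbol x_t=(M_{t-1}\boldsymbol y_{t-1}+\lambda_t\boldsymbol x_{t^-}+\boldsymbol z_{t-1})/W_t$.
4. Poll the clients for $\Delta_t^k$, draw the masks, and compute $\boldsymbol g_t$ by (6).
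5. Set $\boldsymbol z_t=\boldsymbol z_{t-1}-\eta\boldsymbol g_t$ and $\boldsymbol y_t=\boldsymbol x_t-\eta\boldsymbol g_t/M_t$.

**Output:** $\boldsymbol y_{N-1}$.

Several ingredients come from earlier work. Nested and tree-structured gradient differences appear in [9], [10]. The pull towards $\boldsymbol x_{t^-}$ adapts Katyusha's negative momentum [5]. Giving equal time to geometrically spaced timeouts is the restart principle of [11]. What is new is the masked estimator, together with momentum weights that absorb its variance at all levels at once.

### A. Convergence Analysis

**Assumption 1.** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa\ge2$. Clients compute exact local gradients.*

**Assumption 2.** *Transmission outcomes are independent across clients, directions, and rounds. The server knows $q_k^D$ and $q_k^U$.*

**Definition 1.** In a *linear-span protocol*, every node initially holds the vector $\boldsymbol 0$. Nodes may form linear combinations of the vectors they hold and may send any number of them in one message. Client $k$ may also apply $\nabla F_k$ and proximal maps of $F_k$ any number of times. Decisions may be randomized and may depend on all past transmission outcomes. A protocol has *accuracy* $\varepsilon$ if, on every instance in every dimension, the server outputs a vector $\hat{\boldsymbol w}$ that it holds and that satisfies $\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2\le\varepsilon\|\boldsymbol w^*\|^2$.

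This type of restriction is standard in communication lower bounds [12]. The class contains `UPGA-PL`, `MTA-PL`, and asynchronous methods that use late replies. The channel enters our bounds through

$$\Phi:=\max_k\tau_k\big(1+\sqrt{\alpha_k\kappa}\big).$$

**Theorem 1** (Convergence under two-way losses; proof in Appendix A)**.** *Let Assumptions 1–2 hold. Put $H=\sum_{i=1}^K1/i$ and $\bar T=4\sqrt\kappa+41J^{3/2}H\Phi$. Starting from $\boldsymbol 0$, run $\lceil8\ln(\kappa/\varepsilon)\rceil$ epochs of `MTA-PL`. Abandon any epoch that needs more than $8\bar T$ rounds, keeping its input. This protocol has accuracy $\varepsilon\in(0,1)$, and its number of rounds is*

$$O\Big(\big(\underbrace{\sqrt\kappa}_{\text{lossless cost}}+\underbrace{\Phi\,J^{3/2}\log K}_{\text{cost of losses}}\big)\log\frac\kappa\varepsilon\Big).\tag{7}$$

**Theorem 2** (Lower bound; proof in Appendix B)**.** *Let Assumptions 1–2 hold, with $\max_k\alpha_k\le1/2$ and $\varepsilon\le(\alpha_{\min}/5)^4$. Every linear-span protocol with accuracy $\varepsilon$ needs*

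$$\Omega\big((\sqrt\kappa+\Phi)\log(1/\varepsilon)\big)\tag{8}$$

*rounds.*

All implied constants are universal. When also $\varepsilon\le1/\kappa$, the bounds differ by at most a factor $O(\log^{5/2}(1/\alpha_{\min}))$.

### B. Discussion

*a) Only the worse direction matters:* By (2), $\tau_k$ is within a factor of two of $1/\min\{q_k^D,q_k^U\}$. Making the better direction of every link lossless therefore improves the optimal complexity by at most logarithmic factors. The product $q_k^Dq_k^U$ does not determine it.

*b) When losses are free:* Take equal weights, $\kappa\ge K$, and success probability $q$ in each direction. On average, $Kq^2$ clients complete an exchange within one round. Theorem 1 attains the lossless accelerated rate, up to a constant, once $Kq^2\ge\log^5K$. Theorem 2 shows that $Kq^2=\Omega(1)$ is necessary. Without retransmissions, Theorem 3 below requires $Kq^2=\Omega(\sqrt K)$.

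*c) Resources:* A request contains at most two models, and a reply contains one vector. A client stores only its latest reply and repeats it until it hears a new request, so no acknowledgments are needed. The gains concern large populations: for small $K$ and equal weights, every client is mandatory at every level.

## IV. Comparison of Retransmission Strategies

### A. Prescribed timeouts

We now ask how many timeouts are needed. Let the clients have equal weights and identical links, so that $\pi_k=\pi$. For a nonempty timeout set $\mathcal R$, define

$$\chi(s)=\min_{r\in\mathcal R}\frac r{\min\{1,s\pi(r)\}},\qquad \Xi(\mathcal R)=\sup_{1\le s\le K}\sqrt s\,\chi(s).\tag{9}$$

Up to constants, $\chi(s)$ is the time needed to hear from one of $s$ specified clients.

**Theorem 3** (Proof in Appendix C)**.** *In this setting, let Assumptions 1–2 hold, with $\kappa\ge K$ and $\varepsilon\le\min\{1/\kappa,(5K)^{-4}\}$. Let $T_{\mathcal R}$ be the least number of rounds in which a framed linear-span protocol with timeout set $\mathcal R$ attains accuracy $\varepsilon$. For a universal constant $C$,*

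$$\frac1{32}\le\frac{T_{\mathcal R}}{\Xi(\mathcal R)\sqrt{\kappa/K}\,\ln(1/\varepsilon)}\le C\log^{3/2}K.$$

**Corollary 1.** *In setting (3), $\Xi(\{1\})=\Theta(q^{-2})$ and, uniformly in $m\ge1$,*

$$\inf_{|\mathcal R|\le m}\Xi(\mathcal R)=\Theta\big(K^{1/(4m)}/q\big).$$

### B. Consequences

Table I lists the round complexities in setting (3), omitting logarithmic factors.

*Table I: Rounds needed under symmetric two-way losses.*

| Strategy | Rounds | At $q=K^{-1/2}$ |
|---|---|---|
| No retransmissions, best algorithm | $\sqrt\kappa/(q^2\sqrt K)$ | $K^{1/2}\sqrt\kappa$ |
| Accelerated gradient, waiting for everyone | $\sqrt\kappa/q$ | $K^{1/2}\sqrt\kappa$ |
| Best single timeout, best algorithm | $\sqrt\kappa/(qK^{1/4})$ | $K^{1/4}\sqrt\kappa$ |
| Katyusha guarantee (4) | $\sqrt\kappa/(qK^{1/3})$ | $K^{1/6}\sqrt\kappa$ |
| Best $m$ timeouts, best algorithm | $K^{1/(4m)}\sqrt\kappa/(q\sqrt K)$ | $K^{1/(4m)}\sqrt\kappa$ |
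| `MTA-PL` and the lower bound (8) | $\sqrt\kappa/(q\sqrt K)$ | $\sqrt\kappa$ |

*a) One residual loss probability is not enough:* Fixing the ARQ timeout and then designing the optimizer loses a factor $\tilde\Theta(K^{1/4})$, even when both choices are optimal. A framed protocol needs $\Omega(\log K/\log\log K)$ timeouts to come within polylogarithmic factors of the optimum.

*b) A third lossy hop is not free:* The proof of Theorem 3 does not use the form of $\pi$. If a round trip crosses a fixed number $h\ge2$ of lossy hops, each with retransmissions, then $\pi(r)=\Theta(\min\{1,rq\}^h)$. With all timeouts allowed and $q\le K^{-1/2}$, (9) gives $\Xi=\Theta(K^{1/2-1/h}/q)$. For framed protocols, two is thus the largest number of hops whose costs merely add.

## V. Conclusions

Up to logarithmic factors, strongly convex FL over two-way lossy channels faces only two constraints. The server needs $\sqrt\kappa$ rounds, and client $k$ needs $1+\sqrt{\alpha_k\kappa}$ round trips, for each constant-factor reduction of the error. `MTA-PL` meets both constraints at once, whereas a bounded number of timeouts cannot do so in general.

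Our results assume exact gradients and known loss probabilities, the lower bounds concern linear-span protocols, and we have not evaluated the algorithm experimentally. Is some logarithmic overhead unavoidable when both directions are lossy? Can the same rate be combined with the optimal statistical error under stochastic gradients?

## Appendix

### A. Proof of Theorem 1

We first analyze one epoch, run to completion from a fixed input $\boldsymbol w$. Put $f=F-F(\boldsymbol w^*)$. For a non-root step $u$, let

$$D_u=F(\boldsymbol x_{u^-})-F(\boldsymbol x_u)-\langle\nabla F(\boldsymbol x_u),\boldsymbol x_{u^-}-\boldsymbol x_u\rangle,$$

and let $D_u=0$ at roots.

**Lemma 1.** *For every client $k$, integer $r\ge1$, and nonempty $S\subseteq\mathcal K$,*

$$\pi_k(r)\ge\big(1-e^{-r/(2\tau_k)}\big)^2,\qquad \mathbb E\max_{k\in S}R_k\le3H\max_{k\in S}\tau_k.$$

*Moreover, $\pi_k(r_\ell)\ge\theta_{\ell,k}$ whenever $k$ is optional at level $\ell$.*

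*Proof.* Both $q_k^D$ and $q_k^U$ are at least $1/\tau_k$. If $X_k^D,X_k^U\le\lceil r/2\rceil$, then $R_k\le r$. This gives the first inequality.

Let $\tau=\max_{k\in S}\tau_k$. For $k\in S$, each of $X_k^D-1$ and $X_k^U-1$ is stochastically dominated by an exponential variable of mean $\tau$. The maximum of $K$ independent such exponentials has mean $\tau H$. Thus $\mathbb E\max_{k\in S}R_k\le1+2\tau H\le3\tau H$.

The last claim follows from $r_\ell\ge4\tau_k\sqrt{\theta_{\ell,k}}$ and from $1-e^{-2x}\ge x$ on $[0,1/2]$. □

Each poll starts at a stopping time of the channel, and a poll of level $\ell<J$ lasts at least $r_\ell$ rounds. Assumption 2 and Lemma 1 therefore give the following property, which is all that the next two lemmas use about the channel.

**(P)** *Every mandatory reply arrives. The timely arrivals of optional replies are independent over pairs $(u,k)$. Their probabilities are those used in the mask rule and are at least $\theta_{\nu(u),k}$.*

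Let $\mathcal H_t$ be the $\sigma$-field generated by the mask entries $\zeta_{u,t'}^k$ with $t'<t$. We deliberately do not condition on the arrival indicators.

**Lemma 2.** *Under (P), $\mathbb E[\boldsymbol g_t\mid\mathcal H_t]=\nabla F(\boldsymbol x_t)$. The variances $v_t=\mathbb E\|\boldsymbol g_t-\nabla F(\boldsymbol x_t)\|^2$ satisfy*

$$\sum_{t=0}^{N-1}v_t\le\frac LJ\sum_{u=0}^{N-1}\mathbb E D_u.\tag{10}$$

*Proof.* Fix an optional pair $(u,k)$ of level $\ell$, with arrival probability $\pi$. We have $Q(\zeta\ne0)\le2^\ell\rho_{\ell,k}=\theta_{\ell,k}\le\pi$, so the mask rule is well defined. Unconditionally, each nonzero mask $\zeta$ has probability $\pi\cdot Q(\zeta)/\pi$. The mask therefore has law $Q$.

Different masks use independent arrivals and independent server randomness. Hence all the entries $\zeta_{u,t}^k$ are mutually independent, with means $\rho_{\nu(u),k}$.

Define $\Delta_u^k$ by its formula whether or not it arrives. By (6), the iterates depend on the channel only through the masks. By induction, $\boldsymbol x_t$, $\boldsymbol y_{t-1}$, $\boldsymbol z_{t-1}$, and all $\Delta_u^k$ with $u\le t$ are $\mathcal H_t$-measurable. The entries used at step $t$ are independent of $\mathcal H_t$, so (5) gives unbiasedness.

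Mandatory clients contribute no variance, and step $u$ appears in $2^{\nu(u)}$ estimates. By independence,

$$\sum_tv_t\le\sum_{u\text{ non-root}}\ \sum_{k\text{ optional}}\frac{2^{\nu(u)}\alpha_k^2}{\rho_{\nu(u),k}}\,\mathbb E\|\Delta_u^k\|^2\le\frac1{2J}\sum_{u\text{ non-root}}\sum_k\alpha_k\,\mathbb E\|\Delta_u^k\|^2.$$

A convex $L$-smooth function $\varphi$ satisfies [13, Theorem 2.1.5]

$$\|\nabla\varphi(\boldsymbol x)-\nabla\varphi(\boldsymbol y)\|^2\le2L\big(\varphi(\boldsymbol y)-\varphi(\boldsymbol x)-\langle\nabla\varphi(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle\big).$$

Applying this to each $F_k$ gives $\sum_k\alpha_k\|\Delta_u^k\|^2\le2LD_u$ for non-root $u$, which proves (10). □

**Lemma 3.** *Under (P), $\mathbb Ef(\boldsymbol y_{N-1})\le\frac34f(\boldsymbol w)$.*

*Proof.* Step $u$ has exactly $\nu(u)$ children, namely $u+2^i$ for $0\le i<\nu(u)$, and all of them lie within the epoch. Therefore

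$$M_t=N+t+1-\lambda\,\#\{u\text{ non-root}:u^-\le t<u\}.$$

The intervals $[u^-,u)$ of any one level are disjoint, so the count is at most $J$. It is zero at $t=N-1$. Thus $M_t\ge N/2=L\eta$ and $M_{N-1}=2N$.

Write $\boldsymbol d_t=\nabla F(\boldsymbol x_t)$. Convexity and the definition of $D_t$ give

$$\begin{aligned}f(\boldsymbol x_t)&\le f(\boldsymbol y_{t-1})+\langle\boldsymbol d_t,\boldsymbol x_t-\boldsymbol y_{t-1}\rangle,\\ f(\boldsymbol x_t)&=f(\boldsymbol x_{t^-})-D_t+\langle\boldsymbol d_t,\boldsymbol x_t-\boldsymbol x_{t^-}\rangle,\\ f(\boldsymbol x_t)&\le\langle\boldsymbol d_t,\boldsymbol x_t-\boldsymbol w^*\rangle,\end{aligned}$$

where the middle line is omitted at roots. Add these with weights $M_{t-1}$, $\lambda_t$, and $1$. By the definition of $\boldsymbol x_t$,

$$W_tf(\boldsymbol x_t)\le M_{t-1}f(\boldsymbol y_{t-1})+\lambda_t\big(f(\boldsymbol x_{t^-})-D_t\big)+\langle\boldsymbol d_t,\boldsymbol z_{t-1}-\boldsymbol w^*\rangle.\tag{11}$$

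Smoothness and $L\eta\le M_t$ give

$$M_tf(\boldsymbol y_t)\le M_tf(\boldsymbol x_t)-\eta\langle\boldsymbol d_t,\boldsymbol g_t\rangle+\frac\eta2\|\boldsymbol g_t\|^2.\tag{12}$$

The update of $\boldsymbol z_t$ gives

$$\frac{\|\boldsymbol z_t-\boldsymbol w^*\|^2}{2\eta}=\frac{\|\boldsymbol z_{t-1}-\boldsymbol w^*\|^2}{2\eta}-\langle\boldsymbol g_t,\boldsymbol z_{t-1}-\boldsymbol w^*\rangle+\frac\eta2\|\boldsymbol g_t\|^2.\tag{13}$$

Let $P_t=\mathbb E\big[M_tf(\boldsymbol y_t)+\|\boldsymbol z_t-\boldsymbol w^*\|^2/(2\eta)\big]$. Add (11)–(13) and take expectations. By unbiasedness, the inner products with $\boldsymbol z_{t-1}-\boldsymbol w^*$ cancel, and $\mathbb E[\|\boldsymbol g_t\|^2-\langle\boldsymbol d_t,\boldsymbol g_t\rangle]=v_t$. Hence

$$P_t+\lambda\nu(t)\,\mathbb Ef(\boldsymbol x_t)\le P_{t-1}+\lambda_t\,\mathbb Ef(\boldsymbol x_{t^-})-\lambda\,\mathbb ED_t+\eta v_t.$$

Now sum over $t$. The terms in $f(\boldsymbol x_t)$ cancel because step $t$ has $\nu(t)$ children. The last two terms have nonpositive sum by (10), since $\eta L/J=\lambda$. Thus $P_{N-1}\le P_{-1}$, and strong convexity yields

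$$2N\,\mathbb Ef(\boldsymbol y_{N-1})\le Nf(\boldsymbol w)+\frac LN\|\boldsymbol w-\boldsymbol w^*\|^2\le\Big(N+\frac{2\kappa}N\Big)f(\boldsymbol w).$$

The claim follows from $N^2\ge4\kappa$. □

*Proof of Theorem 1.* Let $\Psi=\max_k\tau_k\sqrt{\alpha_k}$, so that $r_\ell\le1+4\sqrt{2J}\,2^\ell\Psi$. A mandatory client at level $\ell<J$ satisfies

$$\tau_k\le2\tau_k\sqrt{\theta_{\ell,k}}\le2\sqrt{2J}\,2^\ell\Psi.$$

By Lemma 1, a poll of this level lasts at most $1+10\sqrt{2J}\,H2^\ell\Psi$ rounds in expectation. An epoch has $N2^{-\ell-1}$ such polls and $N2^{-J}$ roots. Its expected length is therefore at most

$$N+5\sqrt2\,J^{3/2}HN\Psi+3HN2^{-J}\max_k\tau_k.$$

We have $N<4\sqrt\kappa$, $\sqrt\kappa\,\Psi\le\Phi$, and $\sqrt\kappa\,2^{-J}\le\max\{1,\sqrt{\alpha_{\min}\kappa}\}$. So this length is at most $\bar T$.

By Markov's inequality, the epoch is abandoned with probability at most $1/8$. Let $\boldsymbol y_{N-1}$ be the output that it would produce if completed, and $\boldsymbol w'$ the model actually kept. Since $f\ge0$,

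$$\mathbb Ef(\boldsymbol w')\le\mathbb Ef(\boldsymbol y_{N-1})+\tfrac18f(\boldsymbol w)\le\tfrac78f(\boldsymbol w).$$

This holds conditionally on all earlier epochs. After $i$ epochs, smoothness and strong convexity give $\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2\le\kappa(7/8)^i\|\boldsymbol w^*\|^2$. Taking $i=\lceil8\ln(\kappa/\varepsilon)\rceil$ gives accuracy $\varepsilon$ within $8\bar Ti$ rounds. □

### B. Proof of Theorem 2

We use Nesterov's quadratic chain [13], split between two groups as in [12]. Fix a nonempty proper subset $S\subset\mathcal K$, and put

$$\alpha_S=\sum_{k\in S}\alpha_k,\qquad \sigma=\min\{\alpha_S,1-\alpha_S\}.$$

An *exchange with $S$* starts when a message is delivered to some client in $S$ and no exchange is in progress. It ends at the next delivery from any client in $S$ to the server. Let $Y$ be the number of exchanges that the protocol completes.

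**Lemma 4.** *A linear-span protocol with accuracy $\varepsilon\le(\alpha_{\min}/5)^4$ satisfies*

$$\mathbb EY\ge\frac{\sqrt{\sigma\kappa}}{16}\ln\frac1\varepsilon,\qquad \mathbb P(Y=0)\le\sqrt\varepsilon.$$

*Proof.* Let $c=\sigma(L-\mu)/2$, and define $\beta=e^{-\phi}\in(0,1)$ by $\beta+\beta^{-1}=2+\mu/c$. Since $2\cosh\phi\ge2+\phi^2$ and $\kappa\ge2$,

$$\phi^2\le\frac\mu c\le\frac4{\sigma\kappa},\qquad \frac1\beta\le2+\frac2\sigma\le\frac3{\alpha_{\min}}.\tag{14}$$

Choose $n$ with $\beta^{2n}\le\varepsilon$. With the convention $w_0=1$, define the links

$$h_i(\boldsymbol w)=\tfrac12(w_i-w_{i+1})^2\quad(0\le i<n),\qquad h_n(\boldsymbol w)=\tfrac{1-\beta}2w_n^2.$$

Set

$$F_k(\boldsymbol w)=\frac\mu2\|\boldsymbol w\|^2+\begin{cases}\dfrac c{\alpha_S}\displaystyle\sum_{i\text{ odd}}h_i(\boldsymbol w),&k\in S,\\[3mm]\dfrac c{1-\alpha_S}\displaystyle\sum_{i\text{ even}}h_i(\boldsymbol w),&k\notin S.\end{cases}$$

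Links of equal parity involve disjoint coordinates and have Hessian norm at most $2$, so Assumption 1 holds. The global objective is $F=\frac\mu2\|\boldsymbol w\|^2+c\sum_ih_i$. Its first-order conditions give $w_i^*=\beta^i$.

Let $\mathcal V_j$ be the span of the first $\min\{j,n\}$ coordinate vectors. If $j<n$ and $F_k$ does not contain $h_j$, then $F_k$ is a function of the first $j$ coordinates plus a positive definite quadratic form in the others. Its gradient and proximal maps then preserve $\mathcal V_j$. Thus clients in $S$ preserve $\mathcal V_j$ for even $j$, and the other clients preserve it for odd $j$.

We claim that, after $j$ completed exchanges and before the next one starts, clients in $S$ hold only vectors in $\mathcal V_{2j}$, and all other nodes hold only vectors in $\mathcal V_{2j+1}$. This is true for $j=0$. During the next exchange, clients in $S$ stay in $\mathcal V_{2j+2}$ and the other nodes stay in $\mathcal V_{2j+1}$. Once it ends, the other nodes stay in $\mathcal V_{2j+3}$. This proves the claim, and shows that $\hat{\boldsymbol w}\in\mathcal V_{2Y+1}$.

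Summing the squares of the remaining coordinates of $\boldsymbol w^*$ gives

$$\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2\ge(\beta^{4Y+2}-\beta^{2n})\|\boldsymbol w^*\|^2.$$

Accuracy $\varepsilon$ and (14) now imply

$$\mathbb Ee^{-4\phi Y}\le\frac{2\varepsilon}{\beta^2}\le\frac{18\varepsilon}{\alpha_{\min}^2}\le\sqrt\varepsilon.$$

This bounds $\mathbb P(Y=0)$. Jensen's inequality gives $\mathbb EY\ge\ln(1/\varepsilon)/(8\phi)$, and (14) completes the proof. □

*Proof of Theorem 2.* Suppose that the protocol uses $T$ rounds. Since all weights are at most $1/2$, some $S$ has $\alpha_S\in[1/4,3/4]$. As $Y\le T$, Lemma 4 gives $T\ge\sqrt\kappa\ln(1/\varepsilon)/32$.

Next take $S=\{k\}$, and let $q_k=\min\{q_k^D,q_k^U\}\le2/\tau_k$. Every exchange needs its own success in each direction, so $\mathbb EY\le q_kT$. Lemma 4 gives $T\ge\tau_k\sqrt{\alpha_k\kappa}\ln(1/\varepsilon)/32$.

If $q_k\le1/2$, we also have $\sqrt\varepsilon\ge\mathbb P(Y=0)\ge(1-q_k)^T\ge e^{-2q_kT}$. Hence $T\ge\tau_k\ln(1/\varepsilon)/8$. If $q_k>1/2$, then $\tau_k<3$, and the first bound already gives $T=\Omega(\tau_k\ln(1/\varepsilon))$. Together, these bounds prove (8). □

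### C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3, lower bound.* Fix $s\in[1,K]$ and choose $S$ of size $\max\{1,\lfloor s/2\rfloor\}$. Then $s/4\le|S|\le\min\{s,K/2\}$, so $\sigma\ge s/(4K)$.

The request is fixed during a frame, so we may regard all replies as delivered at its end. Then $Y$ is at most the number of frames that contain a reply from $S$. Conditionally on the past, a frame of length $r$ contains one with probability at most $\min\{1,s\pi(r)\}\le r/\chi(s)$. The frame lengths sum to at most $T$, so $\mathbb EY\le T/\chi(s)$. Lemma 4 gives

$$T\ge\frac1{32}\sqrt s\,\chi(s)\sqrt{\kappa/K}\,\ln(1/\varepsilon).$$

Taking the supremum over $s$ proves the lower bound.

*Upper bound.* We implement the polls of Algorithm 1 with timeouts from $\mathcal R$. At each level, all clients have the same status and the same value $\theta_\ell=2J4^\ell/K$. Write $\Xi=\Xi(\mathcal R)$.

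At an optional level, $1/\theta_\ell\in[1,K]$. Choose $r$ attaining $\chi(1/\theta_\ell)$, and repeat the request for $\lceil2\theta_\ell/\pi(r)\rceil$ frames. Each reply arrives independently, with a known probability of at least $1-e^{-2\theta_\ell}\ge\theta_\ell$. We use that probability in the mask rule. The poll lasts at most

$$r+\frac{2\theta_\ell r}{\pi(r)}\le3\chi(1/\theta_\ell)\le3\Xi\sqrt{\theta_\ell}$$

rounds.

At a mandatory level, choose $r$ attaining $\chi(1)$, and repeat frames until everyone has replied. The exponential comparison in Lemma 1 bounds the expected duration by $r(1+H/\pi(r))\le2H\Xi$.

Property (P) holds, so Lemma 3 applies. Let $\ell_0$ be the lowest mandatory level. Either $\theta_{\ell_0}>1/4$, or $\ell_0=J$ and $4^J\ge K$. In both cases, $2^{-\ell_0}\le\sqrt{8J/K}$. There are $N2^{-\ell_0}$ mandatory polls, so the expected length of an epoch is at most

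$$\sum_{\ell<\ell_0}\frac N{2^{\ell+1}}\,3\Xi\sqrt{\theta_\ell}+2H\Xi N\sqrt{8J/K}=O\big(\Xi\sqrt{\kappa/K}\,\log^{3/2}K\big).$$

Give each epoch a budget of eight times this bound, and abandon it before any frame that would exceed the budget. The argument for Theorem 1 then applies, with $\ln(\kappa/\varepsilon)\le2\ln(1/\varepsilon)$. □

*Proof of Corollary 1.* A timely reply requires a success in each direction, so $\pi(r)\le\min\{1,rq\}^2$. Lemma 1 and $\tau_k\le2/q$ give $\pi(r)\ge\min\{1,rq\}^2/25$. Substituting $x=1/(q\sqrt s)$ in (9), we obtain

$$\Xi(\mathcal R)=\Theta\Big(\frac1q\,\sup_{x\in\mathcal X}\ \min_{r\in\mathcal R}\ \max\Big\{\frac rx,\frac xr\Big\}\Big),\qquad \mathcal X=\Big[\frac1{q\sqrt K},\frac1q\Big].$$

Every point of $\mathcal X$ is at least $1$, so $\Xi(\{1\})=\Theta(q^{-2})$.

Let $B=K^{1/(4m)}$. On a logarithmic scale, the closed interval $\mathcal X$ has length $2m\ln B$. It cannot be covered by $m$ open intervals $(r/B,rB)$, each of length $2\ln B$. Hence the supremum is at least $B$ whenever $|\mathcal R|\le m$.

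Conversely, the timeouts $\lceil q^{-1}B^{-(2i-1)}\rceil$, for $i=1,\dots,m$, approximate every point of $\mathcal X$ within a factor $2B$. □

## References

[1] A. Rodio, G. Neglia, F. Busacca, S. Mangione, S. Palazzo, F. Restuccia, and I. Tinnirello, "Federated Learning with Packet Losses," in *WPMC*, 2023.

[2] M. Salehi and E. Hossain, "Federated Learning in Unreliable and Resource-Constrained Cellular Wireless Networks," arXiv:2012.05137, 2020.

[3] B. Ying, Z. Li, and H. Yang, "Exact and Linear Convergence for Federated Learning under Arbitrary Client Participation is Attainable," arXiv:2503.20117, 2025.

[4] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous Distributed Optimization over Lossy Networks via Relaxed ADMM: Stability and Linear Convergence," *IEEE Transactions on Automatic Control*, 2021.

[5] Z. Allen-Zhu, "Katyusha: The First Direct Acceleration of Stochastic Gradient Methods," *Journal of Machine Learning Research*, 2018.

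[6] G. Lan and Y. Zhou, "Random Gradient Extrapolation for Distributed and Stochastic Optimization," *SIAM Journal on Optimization*, 2018.

[7] X. Qian, Z. Qu, and P. Richtárik, "L-SVRG and L-Katyusha with Arbitrary Sampling," *Journal of Machine Learning Research*, 2021.

[8] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives," in *NeurIPS*, 2016.

[9] D. Zhou, P. Xu, and Q. Gu, "Stochastic Nested Variance Reduction for Nonconvex Optimization," in *NeurIPS*, 2018.

[10] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private Stochastic Convex Optimization: Optimal Rates in $\ell_1$ Geometry," in *ICML*, 2021.

[11] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal Speedup of Las Vegas Algorithms," *Information Processing Letters*, 1993.

[12] Y. Arjevani and O. Shamir, "Communication Complexity of Distributed Convex Learning and Optimization," in *NeurIPS*, 2015.

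[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
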